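\documentclass[aps,pra,twocolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Idler-Free Block Protocols Can Read Many Channels for Nearly the Price of One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic discrimination protocols read a pattern of $m$ quantum channels without idlers, by sending entangled probes through overlapping groups of channels. We ask whether this can ever beat reading each channel separately with the best idler-free probe, which may be entangled over any number of uses of that channel. For block (non-adaptive) protocols that must distinguish all $2^m$ binary patterns, we determine the largest possible gain. If the probe-domains form $r$ connected components, the supremum of the gain in error exponent over finite-dimensional channel pairs is exactly $m/r$. For suitable channels, a ring of two-channel domains therefore reads the whole pattern with nearly the total number of uses needed for one channel. No such saving exists when idlers are available. A strict gain occurs already for two channels with qubit inputs. In channel position finding with even $m\geq4$, the ring can beat every fixed protocol with two-channel domains by an arbitrarily large factor. Our channels are non-Gaussian, and store a bit in the phase of light scattered by a discarded emitter. The main technical result is their exact single-channel idler-free exponent in the limit of weak emission.
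\end{abstract}

\maketitle

An optical memory, a barcode or a thermal image can be modelled as a \textit{channel pattern}, in which each of $m$ pixels acts on a probe as one of two quantum channels \cite{Barcode,ULMCD}. The strongest readout strategies usually entangle each probe with an idler, which has to be stored without error. This demand has prompted the study of idler-free protocols, in which every entangled system is sent through the pattern \cite{IFCPF,HPmulti,HP}.

Harney and Pirandola classify such protocols by their \textit{probe-domains}, the groups of channels over which entanglement is shared \cite{HPmulti,HP}. A protocol is fixed if its domains are disjoint, and dynamic if they overlap. In Ref.~\cite{HP} they place two-mode squeezed vacuum (TMSV) states on the edges of a $k$-regular graph, and derive error bounds for the resulting $k$-Local Nearest Neighbour ($k$-LNN) protocols. For Gaussian loss and noise, these can outperform both classical probes and fixed protocols built from the same states. The improvement is interpreted as a kind of error correction.

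These comparisons leave a basic question unanswered. An idler-free user could also treat the pixels one at a time, entangling as many uses of the \textit{same} channel as they like. Does entangling \textit{different} channels ever beat the best such strategy? In other words, can a pattern be cheaper to read, per pixel, than a single pixel? There is reason to expect that it cannot. With idlers the answer is no (Theorem~\ref{thm:general}), and a similar no-go result holds for estimating local parameters in sensor networks with local ancillas \cite{Proctor}. Known separations between probing resources, such as those of Refs.~\cite{PW,Ghosal}, concern a single unknown channel. To our knowledge the idler-free question has not been posed. Its difficulty is that the single-pixel benchmark is an optimum over unboundedly many entangled uses.

Here we show that the answer is yes, and find how large the saving can be. In a block protocol, each connected component of the probe-domain distribution costs at least as much as one isolated pixel. We construct channels for which it costs hardly any more. The largest gain in error exponent is thus the average size of a component, which is $2$ for fixed two-channel domains and $m$ for the dynamic $2$-LNN ring. This is a sensing counterpart of the mass production theorems of circuit complexity \cite{Kretschmer}.

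Our channels imprint a phase on light scattered by an emitter. Entangling two emitters erases which-path information, so that their relative phase can be seen by interference. This mechanism is known, and has been observed with trapped ions \cite{Araneda}. The new part is the converse. For weak emission, no idler-free probe reveals the absolute phase faster than a product state does, to leading order. The user is then in much the same position as someone without a phase reference \cite{BRS}, although all measurements are allowed.

Section~\ref{sec:prelim} defines the protocols and channels, and gives the general ceiling on the gain. Section~\ref{sec:methods} computes the costs of reading one channel and of reading the parity of two. Section~\ref{sec:results} applies these to barcodes and to channel position finding, and Section~\ref{sec:concl} discusses limitations. All proofs are in the appendices.

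\section{Preliminaries}\label{sec:prelim}

\subsection{Channel Patterns and Probe-Domains}

Let $\mc{E}_B$ and $\mc{E}_T$ be background and target channels, finite-dimensional unless stated otherwise. A string $\bs{i}\in\{B,T\}^m$ labels the pattern $\mc{E}_{i_1}\otimes\cdots\otimes\mc{E}_{i_m}$. It is drawn uniformly from an image space $\mc{U}$. For barcodes, $\mc{U}=\mc{U}_m$ contains all $2^m$ strings. For channel position finding (CPF), $\mc{U}=\mc{U}_{\text{CPF}}$ contains the $m$ strings with one target.

A probe-domain distribution $\mc{S}$ is a family of non-empty sets covering $\{1,\ldots,m\}$. Join two channels by an edge if they share a domain, and let $r$ be the number of connected components of this graph. The $k$-LNN distribution $\mc{S}_k^m$ is the edge set of a $k$-regular graph. In particular $\mc{S}_1^m$ is a perfect matching, with $r=m/2$. We write $\mc{S}_{\text{ring}}$ for the $m$-cycle, or for the single edge when $m=2$.

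\begin{defin}
A probe is supported on $\mc{S}$ if it has the form $\rho=\bigotimes_{\bs{s}\in\mc{S}}\rho_{\bs{s}}$. Here $\rho_{\bs{s}}$ is any state of finitely many (possibly zero) input systems, each of which is sent through one use of a channel in $\bs{s}$.
\end{defin}

There are no idlers. This class is wider than that of Ref.~\cite{HP}, since $\rho_{\bs{s}}$ may be entangled over many uses of each channel in its domain.

\subsection{Error Exponents of Block Protocols}

A block protocol sends $M$ copies of a probe and measures all outputs jointly. If the probe makes $n$ channel uses in total, the average channel use is $\bar{M}=Mn/m$. Let $\rho_{\bs{i}}$ be the output of one copy. As $M\to\infty$, the least error probability decays with exponent $\min_{\bs{i}\neq\bs{i}'}\mc{C}(\rho_{\bs{i}},\rho_{\bs{i}'})$ per copy \cite{Li}, where
\begin{equation}
\mc{C}(\rho,\sigma)=-\ln\inf_{0<s<1}\Tr\rho^s\sigma^{1-s}
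\end{equation}
is the Chernoff distance. This distance cannot increase under a channel. It is related to the fidelity $F=\|\sqrt{\rho}\sqrt{\sigma}\|_1$ by \cite{ANSV}
\begin{equation}
-\ln F\leq\mc{C}\leq-2\ln F. \label{eq:CF}
\end{equation}
The best exponent per average channel use is therefore
\begin{equation}
\xi(\mc{S},\mc{U})=\sup_{\rho}\frac{m}{n}\min_{\bs{i}\neq\bs{i}'\in\mc{U}}\mc{C}(\rho_{\bs{i}},\rho_{\bs{i}'}),
\end{equation}
where $\rho$ ranges over probes of all sizes supported on $\mc{S}$. We abbreviate $\xi(\mc{S})=\xi(\mc{S},\mc{U}_m)$. The quantity $m/\xi(\mc{S})$ is the total number of uses that buys one unit of error exponent.

Our benchmark is the case $m=1$,
\begin{equation}
\xi_1=\sup_{n,\rho}\frac1n\,\mc{C}\big(\mc{E}_B^{\otimes n}(\rho),\mc{E}_T^{\otimes n}(\rho)\big).
\end{equation}
We write $\xi_{\text{a}}$ for the same supremum with idlers allowed.

\begin{theorem}\label{thm:general}
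For any two channels and any $\mc{S}$ with $r$ components,
\begin{equation}
\xi_1\leq\xi(\mc{S})\leq\min\Big\{\frac{m}{r}\,\xi_1,\ \xi_{\text{\emph{a}}}\Big\}.
\end{equation}
If idlers are allowed, the barcode exponent equals $\xi_{\text{\emph{a}}}$ for every $m$ and every $\mc{S}$.
\end{theorem}

The elementary proof is in Appendix~\ref{app:general}. Our question is where in the interval $[1,m/r]$ the \textit{gain} $\xi(\mc{S})/\xi_1$ can lie.

\subsection{Emitter Patterns}

Let $L_1,\ldots,L_N$ be operators on $\mathbb{C}^d$ with $\sum_\alpha L_\alpha^\dagger L_\alpha=I$, and let $0<p<1/2$. Consider the isometries
\begin{equation}
V_\pm=\sqrt{1-p}\,\ket{0}\otimes I\pm\sqrt{p}\sum_{\alpha=1}^N\ket{\alpha}\otimes L_\alpha. \label{eq:V}
\end{equation}
The probe is a $d$-level emitter. The state $\ket{0}$ is the vacuum, and $\ket{\alpha}$ is one photon in mode $\alpha$. A photon is scattered with probability $p$, and the pixel sets its phase. The user receives the light, while the emitter is lost.

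\begin{defin}
The emitter channels $\mc{E}_B$ and $\mc{E}_T$ apply $V_+$ and $V_-$ respectively, and then trace out $\mathbb{C}^d$.
\end{defin}

For Hermitian $\varrho$ of unit trace, the output has the block form
\begin{equation}
\mc{E}_B(\varrho)=\begin{pmatrix}1-p&\sqrt{p(1-p)}\,\bs{a}^\dagger\\ \sqrt{p(1-p)}\,\bs{a}&pG\end{pmatrix}, \label{eq:block}
\end{equation}
where $a_\alpha(\varrho)=\Tr L_\alpha\varrho$ and $G_{\alpha\alpha'}(\varrho)=\Tr L_\alpha\varrho L_{\alpha'}^\dagger$. Moreover $\mc{E}_T(\varrho)=P\mc{E}_B(\varrho)P$, where $P=2\proj{0}-I$ is the photon parity. We call
\begin{equation}
\beta=\max_{\text{states }\varrho}|\bs{a}(\varrho)|^2\leq1
\end{equation}
the \textit{coherent fraction} of the emitter.

Our examples use the Weyl operators $W_{(x,z)}=\mathsf{X}^x\mathsf{Z}^z$ in dimension $d\geq2$, where $\mathsf{X}\ket{j}=\ket{j+1}$ and $\mathsf{Z}\ket{j}=e^{2\pi ij/d}\ket{j}$. Let $\mc{G}\subseteq\mathbb{Z}_d^2\setminus\{0\}$ be a set of $N\geq1$ labels that is closed under $g=(x,z)\mapsto g^*=(-x,z)$. The corresponding \textit{Weyl emitter} has $L_g=W_g/\sqrt{N}$ for $g\in\mc{G}$. The \textit{full} emitter uses all $N=d^2-1$ labels. Since $\sum_{g\in\mathbb{Z}_d^2}|\Tr W_g\varrho|^2=d\Tr\varrho^2$, its coherent fraction is
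\begin{equation}
\beta=\frac{1}{d+1}.
\end{equation}

\section{Analytical Methods}\label{sec:methods}

\subsection{The Cost of a Single Channel}

A single emitter shows the phase only through the coherent part of its light. One might hope to do better by entangling many uses, so that some act as idlers for the others. The next theorem rules this out for weak emission.

\begin{theorem}\label{thm:single}
Fix the operators $L_\alpha$ and $\varepsilon>0$. There is $p_0>0$ such that, for all $p\leq p_0$, all $n$ and all states $\rho$ of $n$ emitters,
\begin{equation}
F\big(\mc{E}_B^{\otimes n}(\rho),\mc{E}_T^{\otimes n}(\rho)\big)\geq e^{-(2\beta+\varepsilon)np}. \label{eq:main}
\end{equation}
Furthermore $\lim_{p\to0}\xi_1/p=4\beta$, and product probes attain this limit.
\end{theorem}

The essential point is that $p_0$ does not depend on $n$. A perturbation expansion of the output would only cover $np\ll1$, whereas the theorem includes probes that scatter arbitrarily many photons.

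The proof, in Appendix~\ref{app:single}, has three steps. First, measuring a small random fraction of the emitters fixes the mean amplitudes of the rest. This is the pinning method of Refs.~\cite{Montanari,RT,BH}. Second, every photon not accounted for by these amplitudes carries entropy about $\ln(1/p)$, so the output is close in relative entropy to a displaced thermal state. Here we compare with an erasure channel, in the spirit of Ref.~\cite{PolyWu}. Third, such an output barely moves under the phase rotation generated by the thermal state. For this we use Hirschman's interpolation inequality, following its use for entropy inequalities in Refs.~\cite{JRSWW,SBT}.

\subsection{The Cost of a Parity}

Now send the halves of $\ket{\Phi}=d^{-1/2}\sum_j\ket{jj}$ through two channels of the pattern. This state plays the role of the TMSV state. Define
\begin{equation}
\lambda=-\ln[1-2p(1-p)]=2p+O(p^2).
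\end{equation}

\begin{lemma}\label{lem:pair}
For any Weyl emitter, there is a measurement on the output of $\Phi$ which is inconclusive with probability $e^{-\lambda}$, and otherwise reports without error whether the two channels are equal. The idler-assisted exponent is $\xi_{\text{\emph{a}}}=-2\ln(1-2p)$.
\end{lemma}

This is proved in Appendix~\ref{app:pair}. For the full emitter with small $p$, a parity is read at rate at least $\lambda\approx2p$ in every dimension, while a single channel is read at rate $4p/(d+1)$.

The contrast is visible in the four sub-fidelities of Ref.~\cite{HP}, where $F_{u:v}$ compares distinct two-channel patterns with $u$ and $v$ targets. For the full emitter probed by $\Phi$,
\begin{equation}
\begin{aligned}
F_{0:1}=F_{1:2}&=1-2p+2p^2(1-1/N),\\
F_{0:2}=F_{1:1}&=1-2p^2(1-1/N).
\end{aligned}\label{eq:subfid}
\end{equation}
Changing one channel is noticed at first order in $p$, and changing both is not.

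\section{Results}\label{sec:results}

\subsection{Barcode Decoding}

The parities along the edges of a connected graph fix a barcode up to one global flip. Only that last bit has to be bought at the single-channel price. Proofs for this and the next two subsections are in Appendix~\ref{app:patterns}.

\begin{theorem}\label{thm:barcode}
For any Weyl emitter and any $\mc{S}$ with $r$ components,
\begin{equation}
\frac{r}{\xi_1}\leq\frac{m}{\xi(\mc{S})}\leq\frac{r}{\xi_1}+\frac{2(m-r)}{\lambda}. \label{eq:price}
\end{equation}
For $\mc{S}_{\text{\emph{ring}}}$ the upper bound improves to $1/\xi_1+(m-1)/\lambda$.
\end{theorem}

For the full emitter, Theorem~\ref{thm:single} gives $\xi_1/\lambda\to2/(d+1)$ as $p\to0$. Taking first $p\to0$ and then $d\to\infty$ answers our question.

\begin{corollary}\label{cor:sup}
For every probe-domain distribution $\mc{S}$ on $m$ channels with $r$ components,
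\begin{equation}
\sup_{\mc{E}_B,\mc{E}_T}\frac{\xi(\mc{S})}{\xi_1}=\frac{m}{r},
\end{equation}
where the supremum is over finite-dimensional channel pairs with $0<\xi_1<\infty$. For the full emitter in dimension $d$ and $m\geq2$,
\begin{equation}
\liminf_{p\to0}\frac{\xi(\mc{S}_{\text{\emph{ring}}})}{\xi_1}\geq\frac{m(d+1)}{d+2m-1}. \label{eq:ring}
\end{equation}
\end{corollary}

The protocol behind Eq.~(\ref{eq:ring}) is the $2$-LNN protocol with probes $\Phi$, supplemented by unentangled probes. For two channels with qubit inputs it already gains a factor $6/5$. For $d\gg m$ it approaches the factor $m$, which no idler-free block protocol can exceed, however wide its domains. For $m\gg d$ it approaches half of the idler-assisted exponent, while pixel-by-pixel readout attains only a fraction $1/(d+1)$ of it.

\subsection{Fixed Error Probability}

The saving does not rely on asking for a vanishing error. Let $n^*(\mc{S})$ be the least total number of uses with which a probe supported on $\mc{S}$ identifies a uniformly random barcode with error at most $1/10$.

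\begin{theorem}\label{thm:finite}
For each $d\geq2$ there is $p_0(d)>0$ such that, for the full emitter with $p\leq p_0(d)$, every $m$ and every $\mc{S}$ with $r$ components,
\begin{equation}
n^*(\mc{S})=\Theta\!\left(\frac{d\,r\ln(2r)+m\ln(2m)}{p}\right).
\end{equation}
With idlers, block protocols need $\Theta(m\ln(2m)/p)$ uses. All implied constants are absolute.
\end{theorem}

Consider a connected distribution. While $m\ln(2m)\leq d$, the whole barcode costs as much as one pixel, up to a constant factor. For larger $m$ it costs as much as idler-assisted readout, again up to a constant factor. Fixed protocols with domains of bounded size cost $\Theta(d)$ times as much as idler-assisted readout for every $m$.

\subsection{Channel Position Finding}

In CPF with $m\geq3$, the global flip of an allowed pattern is not allowed. A connected protocol then never has to buy the expensive bit. A fixed protocol still has to decide which member of a pair is the target.

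\begin{theorem}\label{thm:cpf}
For any Weyl emitter, even $m\geq4$ and $2\leq k<m$,
\begin{align}
\xi(\mc{S}_1^m,\mc{U}_{\text{\emph{CPF}}})&\leq2\xi_1,\\
\xi(\mc{S}_k^m,\mc{U}_{\text{\emph{CPF}}})&\geq2(1-1/k)\lambda.
\end{align}
The second bound is achieved with one probe $\Phi$ on each edge. For the full emitter, the ratio of the two bounds tends to $(1-1/k)(d+1)/2$ as $p\to0$.
\end{theorem}

The advantage of overlapping domains is therefore unbounded, even for $m=4$ and $k=2$. This holds against fixed protocols that use arbitrary states on each pair of channels.

\subsection{Strong Emission and Bosonic Probes}

For the full emitter the order of limits matters, since Eq.~(\ref{eq:subfid}) implies $\xi_1\geq p^2(1-1/N)$ in every dimension. A different emitter shows that weak emission is not necessary for the effect.

\begin{theorem}\label{thm:strong}
Let $d\geq11$ be prime and $p=1/4$. The Weyl emitter with $\mc{G}=\{(x,x^2):x\neq0\}$ has $\xi_1\leq141/\sqrt{\ln d}$.
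\end{theorem}

Here $\lambda=\ln(8/5)$. By Theorems~\ref{thm:barcode} and \ref{thm:cpf}, the barcode gain tends to $m/r$ and the CPF ratio diverges as $d\to\infty$, at a constant emission probability.

The probes can also be taken to be the TMSV states of Ref.~\cite{HP}. For odd $d$, replace the qudit by one bosonic mode, and replace $\mathsf{X}$ and $\mathsf{Z}$ by displacements of length $\sqrt{2\pi/d}$ in position and momentum. The resulting channels are non-Gaussian. They obey the same upper bounds on $\xi_1$, and TMSV probes approach the parity rate $\lambda$ as their squeezing grows. Hence Eq.~(\ref{eq:ring}) and the bounds of Theorem~\ref{thm:cpf} carry over in the limit of large squeezing. These statements and Theorem~\ref{thm:strong} are proved in Appendix~\ref{app:ext}.

\section{Conclusion and Outlook}\label{sec:concl}

Without idlers, entanglement between different unknown channels cannot in general be replaced by entanglement between uses of the same channel. For barcodes, its greatest possible benefit depends only on the connectivity of the probe-domains. A ring of two-channel domains can thus obtain the largest gain available to any idler-free block protocol. For emitter patterns, the error-correction picture of Refs.~\cite{HPmulti,HP} becomes literal, since the edges transmit parity checks of the pattern through erasure channels.

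Our bounds concern block protocols, and we make no claim that a gain exists for the Gaussian loss and noise channels of Ref.~\cite{HP}. Deciding this under an energy constraint is a natural next step. The error terms in Theorem~\ref{thm:single} decay only with $\ln(1/p)$, so the values of $p_0$ supplied by our proof are extremely small. Likewise, Theorem~\ref{thm:strong} is informative only in very large dimension. It would be valuable to know whether $p=O(1/d)$ suffices for the full emitter, and to find its exact exponent $\xi(\mc{S})$ at finite $d$.

\appendix

\section{General Bounds}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use the same single-channel probe on every channel. Two distinct patterns differ in some channel, and discarding the other outputs cannot increase $\mc{C}$. Hence $\xi(\mc{S})\geq\xi_1$. With idlers the same argument gives the lower bound $\xi_{\text{a}}$.

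A probe supported on $\mc{S}$ is a product over components, and some component receives at most $n/r$ uses. Compare the all-background pattern with the pattern whose targets fill that component. The outputs of the other components are identical, so $\mc{C}\leq(n/r)\xi_1$. This gives $\xi(\mc{S})\leq(m/r)\xi_1$.

Finally, take any probe, with or without idlers. Some channel receives at most $n/m$ uses. Compare two patterns that differ only there, and regard the outputs of all other channels as idlers. Then $\mc{C}\leq(n/m)\xi_{\text{a}}$.
\end{proof}

\section{The Single-Channel Exponent}\label{app:single}

Write $\mc{E}=\mc{E}_B$, $V=V_+$ and $\mc{M}(X)=\sum_\alpha L_\alpha XL_\alpha^\dagger$. We use the von Neumann entropy $S$, the binary entropy $h$ and the relative entropy $D$. The completely bounded trace norm $\|\cdot\|_\diamond$ is multiplicative over tensor products.

For a unitary $U$ on the light, define a map on the emitter by
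\begin{equation}
\Lambda_U(X)=\Tr_{\text{light}}\big[(U\otimes I)VXV^\dagger\big].
\end{equation}
Let $\psi$ be a pure state of $n$ emitters, $\rho=\mc{E}^{\otimes n}(\psi)$ and $U=\bigotimes_jU_j$. The emitters purify $\rho$, so Uhlmann's theorem gives
\begin{equation}
F(\rho,U\rho U^\dagger)=\Big\|\Big(\bigotimes_j\Lambda_{U_j}\Big)(\psi)\Big\|_1. \label{eq:uhlmann}
\end{equation}
Two special cases are
\begin{equation}
\begin{aligned}
\Lambda_I&=(1-p)\id+p\mc{M},\\
\Lambda:=\Lambda_P&=(1-p)\id-p\mc{M}.
\end{aligned}
\end{equation}
For pure inputs, the fidelity in Eq.~(\ref{eq:main}) is thus $\|\Lambda^{\otimes n}(\psi)\|_1$. A Neumann series gives
\begin{equation}
\|\Lambda^{-1}\|_\diamond\leq(1-2p)^{-1}. \label{eq:inverse}
\end{equation}

\subsection{A Speed Limit from Relative Entropy}

\begin{lemma}\label{lem:speed}
Let $\rho$ and $\sigma\propto e^{-\ell H}$ be finite-dimensional states, with $H$ Hermitian and $\ell\geq\pi$. For each $\delta\in(0,1]$ there is $\theta\in[\pi-\delta,\pi]$ such that
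\begin{equation}
-\ln F(\rho,e^{i\theta H}\rho e^{-i\theta H})\leq\frac{70\,D(\rho\|\sigma)}{\delta\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f(z)=\Tr\rho^{1-z}\sigma^z$, with powers of $\rho$ taken on its support. This function is entire, with $f(0)=1$ and $f'(0)=-D(\rho\|\sigma)$. Expanding in the two eigenbases shows that $|f(z)|\leq f(\operatorname{Re}z)\leq1$ on the strip $0\leq\operatorname{Re}z\leq1$.

Hirschman's inequality \cite{Hirschman} states that a bounded holomorphic function on this closed strip satisfies, for $0<s<1$,
\begin{multline}
\ln|f(s)|\leq\frac{\sin\pi s}{2}\int_{\mathbb{R}}\bigg[\frac{\ln|f(it)|}{\cosh\pi t-\cos\pi s}\\
+\frac{\ln|f(1+it)|}{\cosh\pi t+\cos\pi s}\bigg]dt.
\end{multline}
The second term is non-positive and can be dropped. For the first,
\begin{equation}
|f(it)|\leq\|\rho^{1/2}\sigma^{it}\rho^{1/2}\|_1=F_{\ell t},
\end{equation}
where $F_\theta$ is the fidelity in the statement. Divide by $-s$ and let $s\to0$. Fatou's lemma gives
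\begin{equation}
D(\rho\|\sigma)\geq\int_{\mathbb{R}}\frac{\pi\,(-\ln F_{\ell t})}{2(\cosh\pi t-1)}\,dt.
\end{equation}
Keep only the interval $\ell t\in[\pi-\delta,\pi]$, which has length $\delta/\ell$. There $t\leq\pi/\ell\leq1$, so $\cosh\pi t-1\leq(\cosh\pi-1)t^2\leq11\pi^2/\ell^2$. The kernel is therefore at least $\ell^2/(22\pi)\geq\ell^2/70$, and the claim follows.
\end{proof}

\subsection{Entropy of the Scattered Light}

Fix a POVM $\{\Pi_x\}$ on $\mathbb{C}^d$ with $d^2$ linearly independent rank-one elements. One exists in every dimension \cite{CFS}. Its dual basis $\{\Delta_x\}$ consists of Hermitian operators of unit trace, and $\varrho=\sum_x\Tr(\Pi_x\varrho)\Delta_x$ for all $\varrho$.

To \textit{sample at rate $u$} means to measure each emitter with this POVM independently with probability $u$. The record $Y_j$ is the outcome for emitter $j$, or $*$ if it was not measured. Let $\psi_{j|Y}$ be the state of emitter $j$ conditioned on the records $Y_{\neq j}$ of all the other emitters. Define
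\begin{equation}
v_u(\psi)=\sum_{j=1}^n\mathbb{E}\,|\bs{a}(\psi_{j|Y})|^2\in[0,n].
\end{equation}
In particular $v_0(\psi)=\sum_j|\bs{a}(\psi_j)|^2$, where $\psi_j$ is the marginal of emitter $j$.

In the rest of this appendix, $K$ and $O(\cdot)$ involve constants that depend only on the $L_\alpha$ and the fixed POVM. A subscript $\eta$ allows dependence on $\eta$ as well. No constant depends on $n$ or $\psi$.

\begin{lemma}\label{lem:entropy}
For each $\eta\in(0,1]$ there are $p_\eta,K_\eta>0$ such that, for $p\leq p_\eta$ and every state $\psi$ of $n$ emitters,
\begin{equation}
S\big(\mc{E}^{\otimes n}(\psi)\big)\geq[n-v_\eta(\psi)]\,p\ln\frac1p-K_\eta np.
\end{equation}
\end{lemma}

\begin{proof}
We add a little noise, so that the output can be prepared from a sample at rate $\eta$. Put $\omega_*=I/d$ and $\omega_x=[\Delta_x-(1-\eta)I/d]/\eta$. These operators are Hermitian, have unit trace, and satisfy
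\begin{equation}
\varrho=(1-\eta)\Tr(\varrho)\,\omega_*+\eta\sum_x\Tr(\Pi_x\varrho)\,\omega_x. \label{eq:frame}
\end{equation}
Choose $c=c_\eta\geq1$ so that $c\geq N\|G-\bs{a}\bs{a}^\dagger\|$ at each of the finitely many $\omega_y$. For $cp<1$, define the channel
\begin{equation}
\mc{R}(X)=(1-cp)X+cp\Tr(X)\frac{I-\proj{0}}{N}.
\end{equation}
By Eq.~(\ref{eq:block}), every Hermitian $\varrho$ of unit trace has
\begin{equation}
\mc{R}\mc{E}(\varrho)=\proj{e}+Q,
\end{equation}
where $\ket{e}=\sqrt{1-cp}\,(\sqrt{1-p},\sqrt{p}\,\bs{a})$, and
\begin{equation}
Q=p\big[(1-cp)(G-\bs{a}\bs{a}^\dagger)+cI/N\big]
\end{equation}
acts on the one-photon space. Our choice of $c$ makes every $\tau_y=\mc{R}\mc{E}(\omega_y)$ positive, and hence a state.

Let $\rho=\mc{E}^{\otimes n}(\psi)$ and $\rho'=\mc{R}^{\otimes n}(\rho)$. Equation~(\ref{eq:frame}) gives $\rho'=\mathbb{E}\bigotimes_j\tau_{Y_j}$, with $Y$ sampled from $\psi$ at rate $\eta$. Call the output systems $O_1,\ldots,O_n$. The systems $O_{<j}$ are prepared from the records $Y_{\neq j}$, so the chain rule and data processing give
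\begin{equation}
S(\rho')\geq\sum_jS(O_j|Y_{\neq j})=\sum_j\mathbb{E}\,S\big(\mc{R}\mc{E}(\psi_{j|Y})\big). \label{eq:chain}
\end{equation}

Now let $\varrho$ be a state, so that $G\geq\bs{a}\bs{a}^\dagger$ and $Q\geq0$. Set $b=1+c-|\bs{a}(\varrho)|^2\in[c,c+1]$. Then $\langle e|e\rangle=1-bp+O_\eta(p^2)$, while $\bra{e}Q\ket{e}$ and $\Tr Q^2$ are $O_\eta(p^2)$. The largest eigenvalue of $\mc{R}\mc{E}(\varrho)$ lies between $\langle e|e\rangle$ and the square root of the purity. It therefore equals $1-q$, with $q=bp+O_\eta(p^2)$. The other eigenvalues sum to $q$, so
\begin{equation}
S\big(\mc{R}\mc{E}(\varrho)\big)\geq q\ln\frac1q\geq bp\ln\frac1p-O_\eta(p).
\end{equation}
Inserting this into Eq.~(\ref{eq:chain}) yields
\begin{equation}
S(\rho')\geq[(1+c)n-v_\eta(\psi)]\,p\ln\frac1p-O_\eta(np). \label{eq:Slow}
\end{equation}

On the other hand, $\rho'$ is a mixture over the random set $\Omega$ of outputs replaced by $\mc{R}$. This set has entropy $nh(cp)$. By the Araki--Lieb inequality, replacing the outputs in $\Omega$ raises the entropy of $\rho$ by at most $2|\Omega|\ln(N+1)$. Hence
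\begin{equation}
S(\rho')\leq S(\rho)+cnp\ln\frac1p+O_\eta(np).
\end{equation}
The terms $cnp\ln(1/p)$ cancel on comparison with Eq.~(\ref{eq:Slow}), which proves the lemma.
\end{proof}

\subsection{From Entropy to Fidelity}

\begin{lemma}\label{lem:fid}
There is a constant $K$, and for each $\eta\in(0,1]$ there are $p_\eta,K_\eta>0$, such that for all $p\leq p_\eta$, $\delta\in(0,1]$ and pure states $\psi$ of $n$ emitters,
\begin{multline}
-\frac1p\ln\|\Lambda^{\otimes n}(\psi)\|_1\leq n(2\beta+K\delta+Kp)\\
+\frac{70}{\delta}\bigg[v_\eta(\psi)-v_0(\psi)+\frac{K_\eta n}{\ln(1/p)}\bigg].
\end{multline}
\end{lemma}

\begin{proof}
Let $\ell=\ln(1/p)$, which we may assume is at least $\pi$, and let $\bs{a}_j=\bs{a}(\psi_j)$. Define
\begin{gather}
\ket{w_j}=\frac{\ket{0}+\sqrt{p}\sum_\alpha a_{j\alpha}\ket{\alpha}}{\sqrt{1+p|\bs{a}_j|^2}},\\
H=\sum_j\big(I-\proj{w_j}\big),\qquad\sigma=\frac{e^{-\ell H}}{(1+Np)^n},
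\end{gather}
where the $j$th term of $H$ acts on the $j$th output. With $\Gamma_j=\sum_\alpha\bar{a}_{j\alpha}L_\alpha$, the operator $A_j=(\bra{w_j}\otimes I)V$ is
\begin{equation}
A_j=I+p\Big(\Gamma_j-\frac{1+|\bs{a}_j|^2}{2}I\Big)+O(p^2). \label{eq:A}
\end{equation}
Since $\Tr\Gamma_j\psi_j=|\bs{a}_j|^2$, the output $\rho=\mc{E}^{\otimes n}(\psi)$ satisfies
\begin{align}
\Tr\rho H&=\sum_j\big(1-\Tr A_j\psi_jA_j^\dagger\big)\nonumber\\
&=p\,[n-v_0(\psi)]+O(np^2).
\end{align}
We have $D(\rho\|\sigma)=\ell\Tr\rho H+n\ln(1+Np)-S(\rho)$. After enlarging $K_\eta$, Lemma~\ref{lem:entropy} gives
\begin{equation}
D(\rho\|\sigma)\leq p\ell\,[v_\eta(\psi)-v_0(\psi)]+K_\eta np.
\end{equation}
Take the angle $\theta$ from Lemma~\ref{lem:speed}, and write $e^{i\theta H}=\bigotimes_jU_j$ with $U_j=\proj{w_j}+e^{i\theta}(I-\proj{w_j})$. By Eq.~(\ref{eq:uhlmann}),
\begin{multline}
-\ln\Big\|\Big(\bigotimes_j\Lambda_{U_j}\Big)(\psi)\Big\|_1\\
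\leq\frac{70p}{\delta}\Big[v_\eta(\psi)-v_0(\psi)+\frac{K_\eta n}{\ell}\Big]. \label{eq:rot}
\end{multline}

It remains to compare $\Lambda_{U_j}$ with $\Lambda$. Let $\mc{A}_j(X)=A_jXA_j^\dagger$. Both $\mc{A}_j$ and $\Lambda_I$ equal $\id+O(p)$, with errors measured in $\|\cdot\|_\diamond$. Since $|e^{i\theta}+1|\leq\delta$,
\begin{align}
\Lambda_{U_j}&=\mc{A}_j+e^{i\theta}(\Lambda_I-\mc{A}_j)\nonumber\\
&=2\mc{A}_j-\Lambda_I+O(p\delta).
\end{align}
By Eq.~(\ref{eq:A}), the map $2\mc{A}_j-\Lambda_I$ sends $X$ to
\begin{equation}
\Lambda(X)+2p\big(\Gamma_jX+X\Gamma_j^\dagger-|\bs{a}_j|^2X\big),
\end{equation}
up to a map of norm $O(p^2)$. To the same accuracy this is $R_j\Lambda(X)R_j^\dagger$, where $R_j=I+p(2\Gamma_j-|\bs{a}_j|^2I)$.

For any state $\varrho$, the Cauchy--Schwarz inequality gives $|\Tr\Gamma_j\varrho|\leq|\bs{a}_j|\sqrt{\beta}$. Therefore
\begin{align}
\|R_j^\dagger R_j\|&\leq1+p\big(4|\bs{a}_j|\sqrt{\beta}-2|\bs{a}_j|^2\big)+O(p^2)\nonumber\\
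&\leq1+2\beta p+O(p^2).
\end{align}
Together with Eq.~(\ref{eq:inverse}), this shows that
\begin{equation}
\|\Lambda_{U_j}\circ\Lambda^{-1}\|_\diamond\leq e^{p(2\beta+K\delta+Kp)}.
\end{equation}
The norm in Eq.~(\ref{eq:rot}) is thus at most $e^{np(2\beta+K\delta+Kp)}\|\Lambda^{\otimes n}(\psi)\|_1$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

\textit{The fidelity bound.} By joint concavity of the fidelity, we may take the input $\psi$ to be pure. Fix an integer $J\geq2$, and set $\eta=J^{-2}$, $\delta=J^{-1/2}$ and $u_l=1-(1-\eta)^l$. Since $0\leq v_u\leq n$, some $l\in\{0,\ldots,J-1\}$ satisfies
\begin{equation}
v_{u_{l+1}}(\psi)-v_{u_l}(\psi)\leq n/J.
\end{equation}
Sample $\psi$ at the rate $u=u_l\leq1/J$. Let $\Omega$ be the measured set, and let $\psi^Y$ be the conditional state of the other emitters. It is pure, because the POVM has rank one.

Sampling $\psi^Y$ at rate $\eta$ amounts to sampling $\psi$ at rate $u_{l+1}$. Also, emitter $j$ lies outside $\Omega$ with probability $1-u$, independently of the other records. It follows that
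\begin{multline}
\mathbb{E}\big[v_\eta(\psi^Y)-v_0(\psi^Y)\big]\\
=(1-u)\big[v_{u_{l+1}}(\psi)-v_{u_l}(\psi)\big]\leq n/J. \label{eq:pin}
\end{multline}

For fixed $\Omega$, take the operator $\Lambda^{\otimes n}(\psi)$, apply $\Lambda^{-1}$ to each emitter in $\Omega$, and then measure those emitters. The result is block diagonal in the outcomes. By Eq.~(\ref{eq:inverse}),
\begin{equation}
\|\Lambda^{\otimes n}(\psi)\|_1\geq(1-2p)^{|\Omega|}\,\mathbb{E}_{Y|\Omega}\|\Lambda^{\otimes(n-|\Omega|)}(\psi^Y)\|_1.
\end{equation}
Take logarithms, apply Jensen's inequality and average over $\Omega$. Then use Lemma~\ref{lem:fid} for each $\psi^Y$, together with Eq.~(\ref{eq:pin}) and $-\ln(1-2p)\leq4p$. For $p\leq\min\{p_\eta,1/4\}$ we obtain
\begin{multline}
-\frac{\ln\|\Lambda^{\otimes n}(\psi)\|_1}{np}\leq2\beta+\frac4J+\frac{K+70}{\sqrt{J}}\\
+Kp+\frac{70\sqrt{J}K_\eta}{\ln(1/p)}.
\end{multline}
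The right-hand side is independent of $n$ and $\psi$. Choosing first $J$ large and then $p$ small proves Eq.~(\ref{eq:main}). By Eq.~(\ref{eq:CF}), $\limsup_{p\to0}\xi_1/p\leq4\beta$.

\textit{Product probes.} Take a state $\varrho$ with $|\bs{a}(\varrho)|^2=\beta$, and write
\begin{equation}
R=\sqrt{\mc{E}(\varrho)}=\begin{pmatrix}t_0&\bs{t}^\dagger\\ \bs{t}&R'\end{pmatrix}.
\end{equation}
Then $\Tr(RPRP)=1-4|\bs{t}|^2$. Comparing $R^2$ with Eq.~(\ref{eq:block}) gives $t_0\leq1$, $R'^2\leq pG\leq pI$ and $(t_0I+R')\bs{t}=\sqrt{p(1-p)}\,\bs{a}$. Hence
\begin{equation}
\mc{C}\big(\mc{E}_B(\varrho),\mc{E}_T(\varrho)\big)\geq4|\bs{t}|^2\geq\frac{4\beta p(1-p)}{(1+\sqrt{p})^2}. \label{eq:product}
\end{equation}
This matches the upper bound as $p\to0$.\ \rule{0.5em}{0.5em}

\section{Two-Channel Probes and Idlers}\label{app:pair}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
For $g=(x,z)$, the transpose of $W_{g^*}$ is $c_gW_g$ with $c_g=e^{2\pi ixz/d}$. Thus
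\begin{equation}
(I\otimes W_{g^*})\ket{\Phi}=c_g(W_g\otimes I)\ket{\Phi}. \label{eq:transpose}
\end{equation}
Let the two channels have signs $s_1,s_2\in\{\pm1\}$ in Eq.~(\ref{eq:V}). Exactly one photon is emitted with probability $2p(1-p)$. That part of the joint state is proportional to
\begin{equation}
\sum_{g\in\mc{G}}\big(\ket{g,0}+s_1s_2\,c_g\ket{0,g^*}\big)\otimes(W_g\otimes I)\ket{\Phi}.
\end{equation}
The light lies in one of two orthogonal subspaces, according to the value of $s_1s_2$. Projecting onto these subspaces and their complement is the required measurement.

For the second claim, write $V_\pm=\sqrt{1-p}\,V_0\pm\sqrt{p}\,V_1$, where $V_0$ and $V_1$ are isometries with orthogonal ranges. One channel use can then be simulated by applying the fixed isometry $V_0\otimes\bra{0}+V_1\otimes\bra{1}$ to the probe and a qubit in the state
\begin{equation}
\ket{\chi_\pm}=\sqrt{1-p}\,\ket{0}\pm\sqrt{p}\,\ket{1}. \label{eq:program}
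\end{equation}
These two states have overlap $1-2p$, so data processing gives $\xi_{\text{a}}\leq-2\ln(1-2p)$.

Conversely, keep half of $\Phi$ as an idler. The vectors $V_0\ket{\Phi}$ and $V_1\ket{\Phi}$ both leave the discarded emitter maximally mixed, and they have orthogonal supports on the retained systems. Up to a fixed isometry, the retained state is therefore $\proj{\chi_\pm}\otimes I/d$. This attains the bound.
\end{proof}

To obtain Eq.~(\ref{eq:subfid}), let $\upsilon$ be the uniform distribution on $\mathbb{Z}_d^2\setminus\{0\}$ and put $\mu_\pm=(1-p)\delta_0\pm p\upsilon$. The operators $(\Lambda\otimes\Lambda_I)(\Phi)$ and $(\Lambda\otimes\Lambda)(\Phi)$ are Bell diagonal, with eigenvalues given by the convolutions $\mu_-*\mu_+$ and $\mu_-*\mu_-$. The function $\upsilon*\upsilon$ equals $1/N$ at the origin and $(N-1)/N^2$ elsewhere. Summing absolute values and using Eq.~(\ref{eq:uhlmann}) gives the result.

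\section{Pattern Error Bounds}\label{app:patterns}

For emitter channels, the outputs of two patterns are related by applying $P$ to every use on which the patterns differ. This has two consequences.

First, $F$ and $\mc{C}$ depend only on the set of channels where the patterns differ. In particular, flipping a whole component is exactly as visible as changing it from all-background to all-target.

Second, the two outputs are exchanged by a unitary. The convex function $s\mapsto\Tr\rho_{\bs{i}}^s\rho_{\bs{i}'}^{1-s}$ is then symmetric, and is least at $s=1/2$. Hence $\mc{C}$ is additive over the tensor factors of a probe. By Lemma~\ref{lem:pair} and data processing, a factor $\Phi$ contributes at least $\lambda$ if the patterns differ at exactly one of its two channels.

Every Weyl emitter has $\beta>0$, so $0<\xi_1\leq\xi_{\text{a}}<\infty$ by Eq.~(\ref{eq:product}).

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:barcode}]
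The first inequality is contained in Theorem~\ref{thm:general}. For the others we allocate uses at real rates, so that every two patterns are at Chernoff distance at least one. The total rate then bounds $m/\xi(\mc{S})$. Real rates are approached by taking a single-channel probe with exponent close to $\xi_1$, scaling all rates up, and rounding.

Choose a spanning tree and a root in each component. Place $1/\lambda$ copies of $\Phi$ on each of the $m-r$ tree edges, and spend $1/\xi_1$ uses on the single-channel probe at each root. Two distinct patterns differ either at a root or in the parity of a tree edge. This proves Eq.~(\ref{eq:price}).

On the ring, spend $1/(m\xi_1)$ uses on the single-channel probe at every channel. Place $(1-1/m)/(2\lambda)$ copies of $\Phi$ on each edge, counting the edge twice if $m=2$. Patterns that differ everywhere are separated by $m\cdot(1/m)=1$. Any other two patterns differ in at least one channel and at least two edge parities, which gives $1/m+(1-1/m)=1$. The total rate is $1/\xi_1+(m-1)/\lambda$.
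\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sup}]
Theorem~\ref{thm:general} bounds the gain by $m/r$. By Theorem~\ref{thm:barcode}, a Weyl emitter has
\begin{equation}
\frac{\xi(\mc{S})}{\xi_1}\geq\frac{m}{r+2(m-r)\xi_1/\lambda}.
\end{equation}
For the ring, the denominator can be replaced by $1+(m-1)\xi_1/\lambda$. For the full emitter $\xi_1/\lambda\to2/(d+1)$ as $p\to0$. This gives Eq.~(\ref{eq:ring}), and letting $d\to\infty$ gives the supremum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Choose $p_0(d)\leq1/4$ so small that Eq.~(\ref{eq:main}) holds with $\varepsilon=\beta$, and that the last expression in Eq.~(\ref{eq:product}) is at least $3\beta p$.

Suppose that $t$ independent uniform bits are encoded in separate tensor factors. Let the two states of factor $j$ have fidelity $F_j\geq e^{-\kappa n_j}$, where $\sum_jn_j=n$. The least error for bit $j$ is at least $(1-\sqrt{1-F_j^2})/2\geq F_j^2/4$. Optimal guessing probabilities multiply over independent factors \cite{KRS}. Success probability $9/10$ therefore requires $\sum_jF_j^2\leq4\ln(10/9)<1/2$. By convexity $te^{-2\kappa n/t}<1/2$, that is,
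\begin{equation}
n\geq\frac{t\ln(2t)}{2\kappa}. \label{eq:coupon}
\end{equation}

We apply this twice. First, reveal to the user the pattern in each component up to a flip of that component. This leaves $t=r$ bits, with $\kappa=3p/(d+1)$. Second, give the user one qubit $\ket{\chi_\pm}$ for each channel use, from which the output can be simulated even if there are idlers. Now $t=m$ and $\kappa=4p$. The two instances of Eq.~(\ref{eq:coupon}) give both lower bounds.

For the upper bound, place $\lceil\ln(20m)/\lambda\rceil$ copies of $\Phi$ on each edge of a spanning forest, noting that $\lambda\geq p$. All these parities are learned except with probability at most $1/20$. At each root, use $\lceil(d+1)\ln(20r)/(3p)\rceil$ product probes. The Helstrom error is at most $e^{-\mc{C}}/2$ \cite{ANSV}, so all roots are read correctly except with probability at most $1/20$. With idlers, $\lceil\ln(10m)/\xi_{\text{a}}\rceil$ uses of each channel suffice.
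\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cpf}]
For a probe supported on $\mc{S}_1^m$, some pair receives at most $2n/m$ uses. The two patterns whose target lies in this pair differ by a flip of that component. Their Chernoff distance is at most $(2n/m)\xi_1$, which gives the first bound.

Next, place one copy of $\Phi$ on each edge of $\mc{S}_k^m$, so that $n=km$. Two CPF patterns differ at two channels, and at least $2k-2$ edges contain exactly one of them. The exponent is thus at least $(2k-2)\lambda/k$. The limit of the ratio follows from Theorem~\ref{thm:single}.
\end{proof}

\section{Strong Emission and Bosonic Probes}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Here $N=d-1$. Let $\nu$ be the distribution of $g-g'$ for independent uniform $g,g'\in\mc{G}$. A non-zero difference $(x-y,x^2-y^2)$ determines $x$ and $y$. Hence $\nu\leq\delta_0/N+1/N^2$ pointwise.

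Let $\psi$ be a pure state of $n$ emitters, and let $\mc{M}_\Omega$ apply $\mc{M}$ to each emitter in a set $\Omega$. Then
\begin{equation}
\Tr\big[\mc{M}_\Omega(\psi)^2\big]=\sum_{\bs{g}\in(\mathbb{Z}_d^2)^\Omega}|\Tr W_{\bs{g}}\psi|^2\prod_{j\in\Omega}\nu(g_j).
\end{equation}
The sum of $|\Tr W_{\bs{g}}\psi|^2$ over all $\bs{g}$ supported in a subset $\Omega'$ is $d^{|\Omega'|}\Tr\psi_{\Omega'}^2\leq d^{|\Omega'|}$. Inserting the bound on $\nu$ and expanding the product gives
\begin{equation}
\Tr\big[\mc{M}_\Omega(\psi)^2\big]\leq\Big(\frac1N+\frac{d}{N^2}\Big)^{|\Omega|}\leq\Big(\frac{e}{N}\Big)^{|\Omega|}.
\end{equation}
So $S(\mc{M}_\Omega(\psi))\geq|\Omega|(\ln N-1)$. The output $\rho=\mc{E}_B^{\otimes n}(\psi)$ has the same entropy as $\Lambda_I^{\otimes n}(\psi)$, which is a mixture of the $\mc{M}_\Omega(\psi)$ with $\mathbb{E}|\Omega|=np$. By concavity, $S(\rho)\geq np(\ln N-1)$.

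Let $H$ be the total photon number, and let $\sigma\propto e^{-\ell H}$ with $\ell=\ln(3N)\geq\max\{\pi,\ln d\}$. Each factor of $\sigma$ has eigenvalues $1-p$ and $p/N$. Each use emits with probability exactly $p$, so
\begin{equation}
D(\rho\|\sigma)=n[h(p)+p\ln N]-S(\rho)\leq n[h(p)+p]\leq n.
\end{equation}
Apply Lemma~\ref{lem:speed} with $\delta=\ell^{-1/2}$, and write $e^{i\theta H}=U^{\otimes n}$. Then $-\ln\|\Lambda_U^{\otimes n}(\psi)\|_1\leq70n/\sqrt{\ell}$. Moreover $\Lambda_U=\Lambda+p(1+e^{i\theta})\mc{M}$, so Eq.~(\ref{eq:inverse}) gives $\|\Lambda_U\circ\Lambda^{-1}\|_\diamond\leq1+\delta/2$. Therefore
\begin{equation}
-\ln\|\Lambda^{\otimes n}(\psi)\|_1\leq70.5\,n/\sqrt{\ell}.
\end{equation}
Joint concavity extends this fidelity bound to mixed inputs, and Eq.~(\ref{eq:CF}) completes the proof.
\end{proof}

Finally we treat the bosonic version. Let $\hat{\mathsf{X}}=e^{-i\gamma\hat{p}}$ and $\hat{\mathsf{Z}}=e^{i\gamma\hat{q}}$ with $\gamma^2=2\pi/d$, and represent labels by integers with $|x|,|z|\leq(d-1)/2$. As in the Gottesman--Kitaev--Preskill code \cite{GKP}, the operators $\hat{\mathsf{X}}^d$ and $\hat{\mathsf{Z}}^d$ commute with both $\hat{\mathsf{X}}$ and $\hat{\mathsf{Z}}$. So do their principal $d$th roots $\hat{u}$ and $\hat{v}$. The operators $\hat{\mathsf{X}}\hat{u}^{-1}$ and $\hat{\mathsf{Z}}\hat{v}^{-1}$ obey the qudit Weyl relations. The mode thus factorises, with $\hat{\mathsf{X}}=\mathsf{X}\otimes\hat{u}$ and $\hat{\mathsf{Z}}=\mathsf{Z}\otimes\hat{v}$ for commuting unitaries $\hat{u}$ and $\hat{v}$.

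The output of $n$ uses is then an average, over the joint spectral values of the $\hat{u}$ and $\hat{v}$ of all uses, of qudit outputs conjugated by the unitaries $\ket{(x,z)}\mapsto u^xv^z\ket{(x,z)}$. These unitaries commute with $P$. By joint concavity, the fidelity bounds behind Theorems~\ref{thm:single} and \ref{thm:strong} still hold, and so do the upper bounds on $\xi_1$.

On a TMSV state, the variances of $\hat{q}_1-\hat{q}_2$ and $\hat{p}_1+\hat{p}_2$ tend to zero as the squeezing grows. Equation~(\ref{eq:transpose}) therefore holds for each of the finitely many labels, up to an error that vanishes in norm. The outcome probabilities of the measurement in Lemma~\ref{lem:pair} converge to those for $\Phi$. The Chernoff distance between opposite parities is thus at least $\lambda-o(1)$, and the proofs of Theorems~\ref{thm:barcode} and \ref{thm:cpf} apply unchanged.

\end{document}
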